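# The Limits of Super Robustness for a Fixed Uniformly Continuous Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many perfect observations $n(M)$ an estimator with a fixed, uniformly continuous loss needs in order to return the exact transformation, with probability tending to one, among $M$ independent noise observations. The transformations form a fixed linear family that contains the translations and has a bounded, nondegenerate random design. The lower bounds assume a positive, mildly smooth noise density. The matching examples assume a bounded radial density with negative slope. Normal noise satisfies both assumptions. The results are as follows. (1) For scalar outputs, a regularly varying $n(M)$ suffices for some loss if and only if $\sum_M M^{-1/2}n(M)^{-2}<\infty$. Thus no such loss succeeds with $O(M^{1/4}(\log M)^{1/2})$ perfect observations, while a bounded concave loss succeeds with $M^{1/4}(\log M)^{1/2+\varepsilon}$. (2) For scalar outputs, a loss can go below the exponent $1/4$ at some sample sizes, but it then pays at others. The lower and upper growth exponents $\alpha\le\beta$ that can occur are exactly those with $\beta\ge1/3$ or $\alpha\beta\ge(1-3\alpha)(1-3\beta)$. (3) For outputs of dimension at least two, $n(M)$ suffices for some loss if and only if $n(M)\to\infty$.

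## 1. Parameter Estimation Problem

Consider a system whose output $O\in\mathbb R^d$ depends on its input $I$ through a parameter $\theta\in\mathbb R^q$:

$$O=T_\theta(I)=T_0(I)+\Phi(I)\theta. \tag{1}$$

Translations, affine maps and polynomial models have this form. We make the following assumptions throughout. The family is fixed and contains the translations, meaning that every constant function equals $\Phi(\cdot)\theta$ for some $\theta$. The inputs are i.i.d., the matrix $\Phi(I)$ is bounded, and $\mathbb E\,\Phi^\top\Phi$ is invertible. After shifting and rescaling the parameter, the ideal transformation is $T_0$ and $\|\Phi\|\le1$.

An experiment consists of $M$ noise observations $O_i=T_0(I_i)+X_i$ and $n$ perfect observations $O_i=T_0(I_i)$. The errors $X_i$ are i.i.d. with density $f$ and independent of the inputs. The estimator minimizes the total loss of the residuals, which with $\Phi_i=\Phi(I_i)$ is

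$$D(\theta)=\sum_{i=1}^{M}\rho(X_i-\Phi_i\theta)+\sum_{i=M+1}^{M+n}\rho(-\Phi_i\theta). \tag{2}$$

We need five definitions.

**Loss** A uniformly continuous function $\rho:\mathbb R^d\to[0,\infty)$ that vanishes at the origin and nowhere else. It does not depend on $M$ or on the data, and it need not be symmetric, monotone or concave. Examples are $|x|^p$ for $0<p\le1$ and the Huber, Tukey and truncated quadratic losses.

**Sufficient sequence** A sequence of positive integers $n(M)$ for which $0$ is the unique global minimizer of $D$ with probability tending to one as $M\to\infty$. Any larger sequence is then also sufficient.

**Exponents** The numbers

$$\alpha=\liminf_{M\to\infty}\frac{\log n(M)}{\log M},\qquad \beta=\limsup_{M\to\infty}\frac{\log n(M)}{\log M}. \tag{3}$$

**Regular noise** The density is positive and continuous, and for all $z$,

$$\int\Big(\sqrt{f(x-z)}-\sqrt{f(x)}\Big)^2dx\le C|z|^2,\qquad \int|f(x+z)+f(x-z)-2f(x)|\,dx\le C|z|^2. \tag{4}$$

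These bounds hold when $f$ has finite Fisher information and its second derivatives are finite measures.

**Centered noise** The density is $f(x)=F(|x|)$, where $F$ is bounded and $F'<0$ on $(0,\infty)$.

Spherical normal and Student noise are both regular and centered, as are Laplace and logistic noise on the line.

Gao [1, 2] calls an estimator super robust when it remains reliable with the noise observations in the majority. Theorems 2 and 3 of [1] concern a fixed loss $|x|^p$ and $n$ proportional to $M$. Theorems 5–8 of [1] let the loss approach the discontinuous $L^0$ loss, in a manner that depends on the experiment. For translation, the $L^0$ loss needs only $n=2$, since the $X_i$ are distinct. We ask how much of the gap between $n\asymp M$ and $n=2$ a single loss can close.

Exact $L^p$ recovery with a fixed fraction of perfect observations is also studied in [3, 4]. For convex losses the known scale is $\sqrt M$. The Huber estimator is consistent above this scale [5], and Compton and Schramm [6, Theorem 4.6] show that no convex loss reliably recovers a planted regression vector below it. The exponent $1/4$ appears as a phase transition in mean estimation with unequal variances [7, 8]. There the good observations are noisy and the bounds concern all estimators. Here two perfect observations already identify a translation, so the obstruction comes from the loss. We know of no earlier lower bound for exact recovery that covers all losses in the above sense.

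The lower bounds rest on a conflict. A loss must rise quickly from the origin to give the perfect observations weight, but a quick rise makes the contribution of the noise rough. The comparison of drift with fluctuation, shell by shell, follows Kim and Pollard [9]. We also use Le Cam's two-point argument and Bernstein's argument for absolute convergence of Fourier expansions.

Positive constants $c,C$ may depend on the loss, the noise, the family and the sequence $n(\cdot)$, but not on $M$ or on a scale index.

## 2. Necessary Conditions from Translation

In Sections 2 and 3 the noise is regular and $n(M)$ is sufficient for a loss $\rho$. Let $e_1$ be the first coordinate vector, and put

$$\Delta_t\rho(x)=\rho(x-te_1)-\rho(x),\qquad Y_t=\Delta_t\rho(X_1),\qquad W_t=\sum_{i=1}^M\Delta_t\rho(X_i).$$

Write $\bar\rho(t)=\max\{\rho(te_1),\rho(-te_1)\}$. Since the family contains the translations,

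$$P\big(W_t\ge-n(M)\bar\rho(t)\text{ for all }t\big)\to1. \tag{5}$$

### 2.1 Drift and Fluctuation

Write $\rho=\rho_1+\rho_2$, where $\rho_1$ is the convolution of $\rho$ with a smooth, compactly supported probability density. By uniform continuity, $\rho_2$ and the second derivatives of $\rho_1$ are bounded. Taylor's formula for $\rho_1$ and the second bound in (4) for $\rho_2$ give

$$\mathbb EY_t+\mathbb EY_{-t}\le Ct^2. \tag{6}$$

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $|x|\le1$ and $0$ on $|x|\ge2$. Define

$$V(t)=\min_{\mu\in\mathbb R}\int\chi^2(\Delta_t\rho-\mu)^2dx.$$

The loss is continuous and is not affine along the first axis near $0$. Hence some smooth $\eta$ supported in the unit ball has $\int\rho\,\partial_1^2\eta\ne0$. For every $\mu$,

$$\int(\Delta_t\rho-\mu)\,\partial_1\eta=t\int\rho\,\partial_1^2\eta+O(t^2).$$

By Cauchy–Schwarz, and because $f$ is bounded below on the support of $\chi$, for small $t$ we have

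$$V(t)\ge ct^2,\qquad \operatorname{Var}Y_t\ge cV(t). \tag{7}$$

Now take any sequence of triples $(M,t,\sigma)$ such that

$$M\to\infty,\quad t\to0,\quad\sigma\ge1,\quad Mt^2\le2\sigma,\quad MV(\pm t)\ge c\sigma^2.$$

By (6), we can choose the sign of $t$ so that $\mathbb EW_t\le C\sigma$. The standard deviation of $W_t$ is at least $c\sigma$, and its summands tend to zero uniformly. Lindeberg's central limit theorem shows that $P(W_t<-\sigma)$ is eventually bounded away from zero. Comparing with (5), we find that eventually

$$n(M)\,\bar\rho(t)\ge\sigma. \tag{8}$$

By (7), the choice $t=M^{-1/2}$, $\sigma=1$ is allowed. Since $\bar\rho(t)\to0$, we obtain:

**Theorem 1:** Under regular noise, in any output dimension, every sequence that is sufficient for a loss tends to infinity.

### 2.2 The Energy of a Scalar Loss

From here to the end of Section 3, $d=1$. Put $\phi=\chi\rho$, and for $k\ge0$ define

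$$S_k=\int_{|\xi|\le2^k}\xi^2|\hat\phi(\xi)|^2d\xi.$$

Multiplying $\rho$ by a constant, we may assume that $S_0=1$. Let $\delta_0=1$ and $\delta_j=S_j-S_{j-1}$ for $j\ge1$. Define

$$w_k=\sum_{j\ge0}\min(2^{-j},2^{-k})\sqrt{2^j\delta_j}=2^{-k/2}\sum_{j\ge0}2^{-|j-k|/2}\sqrt{\delta_j}. \tag{9}$$

The sequence $w_k$ is nonincreasing, possibly infinite, and satisfies $w_k\ge2^{-k}$.

First, $S_k$ bounds the fluctuation from below. For $|t|\le1$, the function $\Delta_t\phi-\chi\Delta_t\rho$ is uniformly $O(|t|)$ and is supported in $[-3,3]$. The minimizing constant in $V(t)$ is $\int\chi^2\Delta_t\rho\big/\int\chi^2$. It is $O(|t|)$, as one sees by moving the shift onto $\chi^2$. By (7), for small $t$,

$$\|\Delta_t\phi\|_2\le\sqrt{V(t)}+C|t|\le C\sqrt{V(t)}.$$

Since $|e^{-it\xi}-1|\ge c|t\xi|$ when $|t\xi|\le1$, Plancherel's theorem gives, for large $k$,

$$V(\pm2^{-k})\ge c\,4^{-k}S_k. \tag{10}$$

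Second, $w_k$ bounds the increments from above. There is a constant $C_1$ such that

$$\|\Delta_t\phi\|_\infty,\quad\|\chi\Delta_t\rho\|_\infty,\quad\bar\rho(t)\ \le\ C_1w_k\qquad\text{for }|t|\le2^{-k}. \tag{11}$$

To prove this, we may assume $w_k<\infty$. On the frequency band that defines $\delta_j$, Cauchy–Schwarz gives $\int|\xi\hat\phi|\le\sqrt{2^{j+1}\delta_j}$. Thus $\hat\phi$ is integrable. Because $\phi$ is continuous, Fourier inversion holds at every point. On the same band,

$$|e^{-it\xi}-1|\le|\xi|\min(2^{2-j},2^{-k}).$$

Summing over the bands bounds $\|\Delta_t\phi\|_\infty$. The other two bounds follow from $w_k\ge2^{-k}$ and $\phi(0)=0$.

### 2.3 Wide Shifts and Narrow Shifts

Let $M_k=\lceil4^kS_k\rceil$. By (10), the triples $(M_k,2^{-k},S_k)$ satisfy the conditions for (8). Hence, for large $k$,

$$S_k\le n(M_k)\,\bar\rho(2^{-k}). \tag{12}$$

This inequality uses shifts of size at least $M^{-1/2}$. For smaller shifts we use Esseen's inequality [10]: if $Z,Z',Z_1,\dots,Z_M$ are i.i.d. and $\ell>0$, then, with an absolute constant,

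$$P(|Z_1+\dots+Z_M|\le\ell)\le\frac{C\ell}{\sqrt{M\,\mathbb E\min\{\ell^2,(Z-Z')^2\}}}. \tag{13}$$

Let $M$ be large, let $t=2^{-k}\le M^{-1/2}$, and assume $w_k<\infty$. Set $\ell=4C_1n(M)w_k$. By (5) and (11), both $W_t\ge-\ell$ and $W_{-t}\ge-\ell$ hold with probability $1-o(1)$, uniformly in $k$.

Replacing each $X_i$ by $X_i+t$ turns $W_t$ into $-W_{-t}$. So the event $W_t\le\ell$ has probability $1-o(1)$ under the shifted law. By (4), the Hellinger affinity of the original and shifted product laws is at least $(1-Ct^2)^M\ge c$. Their total variation distance is therefore bounded away from one. It follows that

$$P(|W_t|\le\ell)\ge c. \tag{14}$$

Next we check that $\mathbb E\min\{\ell^2,(Y_t-\mu)^2\}\ge cV(t)$ for every $\mu$.

- If $|\mu|\le\ell/2$, then $|\chi(\Delta_t\rho-\mu)|\le\ell$ by (11). The claim follows because $f$ is bounded below on $[-2,2]$.
- If $|\mu|>\ell/2$, then $|\Delta_t\rho-\mu|\ge\ell/4$ on $[-1,1]$. The expectation is at least $c\ell^2$, and $V(t)\le\ell^2$ by (11).

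Apply (13) with $Z=Y_t$, conditioning on $Z'=\mu$. Together with (10) and (14), this gives

$$n(M)\,w_k\ge c\,2^{-k}\sqrt{MS_k}\qquad\text{whenever }M\text{ is large and }4^k\ge M. \tag{15}$$

## 3. Lower Bounds for Scalar Outputs

### 3.1 A Trade-off between Sample Sizes

Assume $\beta<1/3$, and let $s=\limsup_k k^{-1}\log_2S_k\ge0$. For every $\gamma\in(\beta,1/3)$, inequality (12) gives

$$S_k^{1-\gamma}\le C_\gamma\,4^{\gamma k}\,\bar\rho(2^{-k}). \tag{16}$$

We use (16) twice. First, $\bar\rho(2^{-k})$ is bounded, so $s\le2\beta/(1-\beta)<1$. Therefore the series (9) converges, and

$$w_k\le2^{-(r-o(1))k},\qquad r=\frac{1-s}{2}>0. \tag{17}$$

Second, inserting (11) and (17) into (16) gives $s(1-\beta)\le2\beta-(1-s)/2$. Hence

$$0\le s\le\frac{4\beta-1}{1-2\beta},\qquad r\ge\frac{1-3\beta}{1-2\beta}. \tag{18}$$

In particular $\beta\ge1/4$. By (11), the loss is Hölder continuous on $[-1,1]$ of every order below $r$.

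This smoothness has a cost at every large $M$. Write $n=n(M)$ and $k_1=\lceil\log_4M\rceil$. By (15), $w_{k_1}\ge c/n$. For $k\ge k_1$, Cauchy–Schwarz and (15) give

$$w_k-w_{k+1}=2^{-k-1}\sum_{j\le k}\sqrt{2^j\delta_j}\le\sqrt{2^{-k}S_k}\le Cn\sqrt{2^k/M}\;w_{k_1}. \tag{19}$$

Let $k_2$ be the largest integer with $2^{k_2}\le c_0M/n^2$, where $c_0$ is a small constant. Since $\beta<1/3$, we have $k_2\to\infty$. If $k_2>k_1$, summing (19) over $k_1\le k<k_2$ gives $w_{k_2}\ge w_{k_1}/2$. If $k_2\le k_1$, the same bound holds by monotonicity. By (17),

$$c/n\le w_{k_2}\le(M/n^2)^{-r+o(1)}.$$

Together with (18), this yields

$$\alpha\ge\frac{r}{1+2r}\ge\frac{1-3\beta}{3-8\beta}. \tag{20}$$

Rearranging, we have proved:

**Theorem 2:** Let the outputs be scalar and the noise regular. If a sequence with $\beta<1/3$ is sufficient for a loss, then $\beta\ge1/4$ and

$$\alpha\beta\ge(1-3\alpha)(1-3\beta).$$

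Moreover, the loss is Hölder continuous on $[-1,1]$ of every order below $(1-3\beta)/(1-2\beta)$.

### 3.2 The Critical Exponent

Now assume that $n$ is regularly varying: for some $\gamma$ and all $\lambda>0$, $n(\lfloor\lambda x\rfloor)/n(\lfloor x\rfloor)\to\lambda^\gamma$ as $x\to\infty$. Then $\alpha=\beta=\gamma$. Potter's bounds [11, Theorem 1.5.6] state that for every $\varepsilon>0$ and all large $M\le M'$,

$$\tfrac12(M'/M)^{\gamma-\varepsilon}\le n(M')/n(M)\le2(M'/M)^{\gamma+\varepsilon}.$$

So $\sum_MM^{-1/2}n(M)^{-2}$ converges if and only if $\sum_kx_k$ does, where $x_k=2^kn(4^k)^{-2}$.

We show that it converges. This is immediate for $\gamma>1/4$, and Theorem 2 excludes $\gamma<1/4$. Let $\gamma=1/4$. Then $s=0$ by (18), and Potter's bounds give $n(M_k)\le CS_k^{1/3}n(4^k)$. By (12), (11), and Cauchy–Schwarz in (9), for large $k$,

$$x_k\le C\,2^kw_k^2\,S_k^{-4/3}\le C\,S_k^{-4/3}\sum_j2^{-|j-k|/2}\delta_j. \tag{21}$$

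The right side can be large just before a jump of $S$, so we pass to indices after which $S$ grows slowly. Since $s=0$, the quantity $2^{-j/8}S_j$ attains its maximum over $j\ge k$ at some index $g=g(k)$. As $S$ is nondecreasing and $S_k\ge1$,

$$2^{(g-k)/8}\le S_g,\qquad S_j\le2^{|j-g|/8}S_g\quad\text{for all }j. \tag{22}$$

Also $x_{k+1}/x_k\to1$, so $x_k\le C2^{(g-k)/48}x_g$. For each large $g$ in the range of $g(\cdot)$, (21) and (22) now give

$$\sum_{k:\,g(k)=g}x_k\le CS_g^{1/6}x_g\le CS_g^{-7/6}\sum_j2^{-|j-g|/2}\delta_j\le C\sum_j2^{-|j-g|/3}\,\frac{\delta_j}{S_j^{7/6}}.$$

The sum of the right side over $g$ is finite, because

$$\sum_j\delta_jS_j^{-7/6}\le1+\int_1^\infty u^{-7/6}du=7.$$

**Theorem 3:** Let the outputs be scalar and the noise regular. Every regularly varying sequence that is sufficient for a loss satisfies

$$\sum_{M}\frac{1}{\sqrt M\,n(M)^2}<\infty. \tag{23}$$

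Consequently every sufficient sequence, regularly varying or not, satisfies

$$\limsup_{M\to\infty}\frac{n(M)}{M^{1/4}\sqrt{\log M}}=\infty.$$

The last statement holds because otherwise some sequence $\lceil CM^{1/4}\sqrt{\log (M+1)}\rceil$ would be sufficient, and it violates (23).

## 4. Matching Losses on General Linear Families

In this section the noise is centered. All our examples have the form

$$\rho(x)=\sum_{j\ge0}a_j\tau_j(x),\qquad\tau_j(x)=\min(1,2^j|x|),\qquad a_j>0,\quad\sum_ja_j<\infty. \tag{24}$$

Such a function is a bounded loss, and it is nondecreasing and concave in $|x|$. The coefficients we choose will not depend on $f$ or $\Phi$. Put $A_k=\sum_{j\ge k}a_j$, so that $\rho(x)\ge A_k$ when $|x|\ge2^{-k}$.

### 4.1 A Condition for Perfect Estimation

**The perfect observations.** Let $|\theta|\ge2^{-k}$. Concavity and $\|\Phi_i\|\le1$ give $\rho(-\Phi_i\theta)\ge A_k|\Phi_i\theta|^2/|\theta|^2$. If $n\to\infty$, we can apply the law of large numbers to $\Phi_i^\top\Phi_i$. With probability tending to one, the perfect observations then contribute at least $cnA_k$, simultaneously for all such $k$ and $\theta$.

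**The drift.** The substitution $x\mapsto z-x$ shows that

$$\mathbb E[\tau_j(X-z)-\tau_j(X)]=\frac12\int\big(\tau_j(x-z)-\tau_j(x)\big)\big(f(x)-f(x-z)\big)\,dx.$$

The integrand is nonnegative. For $j=0$, this expression is a continuous radial function of $z$, positive for $z\ne0$, with a positive limit at infinity. By Fatou's lemma, its ratio to $|z|^2$ has lower limit at the origin at least

$$\frac12\int_{|x|<1}\frac{x_1^2}{|x|^2}\,|F'(|x|)|\,dx>0.$$

So it is at least $c\min(1,|z|^2)$. Averaging over $z=\Phi\theta$ gives

$$\mathbb E[\rho(X-\Phi\theta)-\rho(X)]\ge c\min(1,|\theta|^2). \tag{25}$$

**The fluctuation.** For a function $\psi$, let $G_\psi(\theta)$ be the sum $\sum_{i\le M}[\psi(X_i-\Phi_i\theta)-\psi(X_i)]$ minus its expectation. We bound it in two ways.

The first is the bracketing inequality [12, Corollary 19.35]. If a class of functions has an envelope of $L^2$ norm at most $R$, then the expected supremum of the absolute values of its centered $M$-term sums is at most

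$$C\sqrt M\int_0^R\sqrt{1+\log N_{[\,]}(u)}\,du,$$

where $N_{[\,]}$ is the $L^2$ bracketing number.

Let $\operatorname{osc}_\delta\psi(x)$ be the oscillation of $\psi$ on the ball of radius $\delta$ about $x$. Suppose that $\|\operatorname{osc}_\delta\psi\|_{L^2(dx)}\le\Lambda\delta$ for all $\delta\le1$. Since $f$ is bounded, the class indexed by $|\theta|\le h\le1$ has an envelope of norm at most $C\Lambda h$. For $\delta\le h$, a $\delta$-net provides at most $(3h/\delta)^q$ brackets of size $C\Lambda\delta$. Hence

$$\mathbb E\sup_{|\theta|\le h}|G_\psi(\theta)|\le C\Lambda h\sqrt M. \tag{26}$$

For $\psi=\sum_{j\in J}a_j\tau_j$ we may take

$$\Lambda=C\Big(\sum_{j\in J}2^ja_j^2\Big)^{1/2}\quad(d=1),\qquad\Lambda=C\sum_{j\in J}a_j\quad(d\ge2). \tag{27}$$

Indeed, for $d=1$ we have $\operatorname{osc}_\delta\psi(x)\le\int_{-\delta}^{\delta}|\psi'(x+u)|\,du$ and

$$\|\psi'\|_2^2=2\sum_{i,j\in J}a_ia_j\,2^{(i+j)/2}\,2^{-|i-j|/2}\le C\sum_{j\in J}2^ja_j^2.$$

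For $d\ge2$, the function $\operatorname{osc}_\delta\tau_j$ is at most $\min(1,2^{j+1}\delta)$ and is supported in a ball of volume at most $C(2^{-j}+\delta)^2$. Its norm is therefore at most $C\delta$, uniformly in $j$.

The second bound is the relative deviation inequality of Vapnik and Chervonenkis [13, Theorem 5.1]. It implies that for a fixed VC class, with probability tending to one, every set $Q$ in the class contains $MP(Q)$ of the $M$ sample points, up to an error $C(1+\sqrt{MP(Q)})\log M$.

The sets $\{(\Phi,X):|X-\Phi\theta|\le u\}$ form a VC class, and for $u\le1$ they have probability at most $Cu$. Also $1-\tau_j(x)$ is the average of $\mathbf 1\{|x|\le u\}$ over $u\in[0,2^{-j}]$. So, with probability tending to one,

$$|G_{\tau_j}(\theta)|\le C\big(1+\sqrt{M2^{-j}}\big)\log M\qquad\text{for all }j\text{ and }\theta. \tag{28}$$

By (25) and (28), with probability tending to one, $D(\theta)>D(0)$ for all $|\theta|>1$. Divide the remaining nonzero parameters into the shells $2^{-k}<|\theta|\le2^{1-k}$. We conclude that a sequence $n(M)\to\infty$ is sufficient if, for a suitable constant $c_1>0$ and with probability tending to one,

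$$\Gamma_k:=\sup_{|\theta|\le2^{1-k}}|G_\rho(\theta)|<c_1\big(nA_k+M4^{-k}\big)\qquad\text{for all }k\ge1. \tag{29}$$

### 4.2 Losses for a Prescribed Sequence

Choose positive numbers $b_m$ with $\sum2^mb_m^2<\infty$ if $d=1$, or with $\sum b_m<\infty$ if $d\ge2$. Put

$$a_j=\sum_{m=0}^{j}2^{-3(j-m)/4}\,b_m. \tag{30}$$

By Young's convolution inequality, the constant $\Lambda$ in (27) is finite for the whole loss $\rho$. In particular $\sum a_j<\infty$. We also have $a_j\ge b_j$ and $A_{k+1}\ge2^{-3/4}A_k$.

Let $4^m\le M<4^{m+1}$ and $H=n(M)A_m$. By (26) and Markov's inequality, the probability that (29) fails is at most

$$C\sum_{k\ge1}\frac{\sqrt M\,2^{-k}}{nA_k+M4^{-k}}\le C\sum_{i\ge0}\frac{2^i}{H+4^i}+C\sum_{i\ge1}\frac{2^{-i/4}}{H}. \tag{31}$$

The two sums correspond to $k=m-i$ and $k=m+i$. Both tend to zero as $H\to\infty$. With $\nu_m=\min\{n(M):4^m\le M<4^{m+1}\}$, it remains to arrange that $\nu_mA_m\to\infty$.

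Let $d=1$, and let $n$ be regularly varying and satisfy (23). Then $\sum2^m\nu_m^{-2}<\infty$. Choose positive $H_m\to\infty$ so slowly that $\sum2^mH_m^2\nu_m^{-2}<\infty$, and take $b_m=H_m/\nu_m$. Then $\nu_mA_m\ge H_m$. Together with Theorem 3, this gives:

**Theorem 4:** Let the outputs be scalar. For every regularly varying sequence that satisfies (23), there is one loss of the form (24) for which the sequence is sufficient under every centered noise. If the noise is both regular and centered, a regularly varying sequence is sufficient for some loss if and only if it satisfies (23).

For example, for $n(M)\sim M^{1/4}(\log M)^{1/2+\varepsilon}$ one can take $b_m=2^{-m/2}(m+1)^{-(1+\varepsilon)/2}$. Near the origin, this loss is comparable to $|x|^{1/2}(\log(1/|x|))^{-(1+\varepsilon)/2}$.

Now let $d\ge2$ and $n(M)\to\infty$. The numbers $R_m=2^{-m}+\sup_{j\ge m}\nu_j^{-1/2}$ decrease strictly to zero. Take $b_m=R_m-R_{m+1}$. Then $\nu_mA_m\ge\nu_mR_m\ge\sqrt{\nu_m}\to\infty$. Together with Theorem 1, this gives:

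**Theorem 5:** Let $d\ge2$. For every sequence $n(M)\to\infty$, there is one loss of the form (24) for which the sequence is sufficient under every centered noise. If the noise is both regular and centered, a sequence is sufficient for some loss if and only if it tends to infinity.

### 4.3 Losses That Attain the Trade-off

Let $d=1$ and fix $r\in[0,1/2]$. We build a loss with steep steps at widely separated scales:

$$a_j=2^{-j/2}B_j,\qquad B_j=\max\Big(\{1\}\cup\big\{l^{-2}\,2^{(1/2-r)\,l!}:\ l\ge1,\ l!\le j\big\}\Big). \tag{32}$$

The sequence $B_j$ is nondecreasing. Bounding the maximum by a sum gives

$$A_k\le C2^{-k/2}+C\sum_{l\ge1}l^{-2}\,2^{-r\,l!}\,2^{-\max(k-l!,\,0)/2}\le C2^{-rk}. \tag{33}$$

In particular $\sum a_j<\infty$. Put $U_k=\sum_{j\ge k}2^{-j}B_j$, and note that $U_k\le2^{-k/2}A_k$.

To bound $\Gamma_k$, split $\rho$ into its terms with $j<k$ and its terms with $j\ge k$. For the first part, (27) gives $\Lambda\le C\sqrt k\,B_k$. By (26), its contribution exceeds $k^2\sqrt M\,2^{-k}B_k\log M$ with probability at most $Ck^{-3/2}/\log M$. These probabilities sum to $o(1)$. For the second part we use (28). Thus, with probability tending to one,

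$$\Gamma_k\le C\big(A_k+k^2\sqrt M\,U_k\big)\log M\qquad\text{for all }k\ge1.$$

When $k>2\log_2M$, we have $k^2\sqrt M\,U_k\le CA_k$. Put $L=(\log M)^4$. For large $M$, condition (29) therefore follows if $n\ge L$ and

$$L\sqrt M\,U_k\le nA_k+M4^{-k}\qquad\text{for all }k\ge1. \tag{34}$$

**At every large sample size.** Let

$$n\ge L^2M^{(1-r)/(3-2r)}. \tag{35}$$

If $2^{-k}\le L^2M^{-1/(3-2r)}$, then $L\sqrt M\,U_k\le L\sqrt{M2^{-k}}\,A_k\le nA_k$. Otherwise $2^{-k(3/2-r)}\ge L^2M^{-1/2}$, and (33) gives

$$M4^{-k}\ge L^2\sqrt M\,2^{-k(1/2+r)}\ge L\sqrt M\,U_k.$$

So (34) holds.

**At selected sample sizes.** Let $K=l!$ and $M=\lfloor2^{(1+2r)K}\rfloor$, with $l$ large. Put $B=B_{K-1}$, so that $B\le2^{K/(2l)}=M^{o(1)}$. Let

$$n\ge2L^2B^2l^2\,2^{rK}=M^{r/(1+2r)+o(1)}. \tag{36}$$

For $k\ge K$,

$$L\sqrt M\,U_k\le L\,2^{rK}A_k\le nA_k/2.$$

For $k<K$ we have $U_k\le2^{1-k}B+U_K$. By the preceding line, the term $U_K$ contributes at most $nA_K/2\le nA_k/2$. Since $A_k\ge a_K\ge l^{-2}2^{-rK}$, the other term contributes

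$$2LB\sqrt M\,2^{-k}\le M4^{-k}+L^2B^2\le M4^{-k}+nA_k/2.$$

So (34) holds again.

Finally, let $0\le\alpha\le\beta<\infty$ satisfy $\beta\ge1/3$ or $\alpha\beta\ge(1-3\alpha)(1-3\beta)$. In either case $\beta\ge1/4$. Choose $r\in[0,1/2]$ with $(1-r)/(3-2r)=\min(\beta,1/3)$. Then $r/(1+2r)\le\alpha$.

At the selected sizes, let $n(M)$ be the least integer that satisfies both (36) and $n\ge M^\alpha$. At all other large sizes, let $n(M)=\lceil L^2M^\beta\rceil$. This sequence is sufficient and has exponents $\alpha$ and $\beta$. Together with Theorem 2, we have:

**Theorem 6:** Let the outputs be scalar, let the noise be regular and centered, and let $0\le\alpha\le\beta<\infty$. Some loss has a sufficient sequence with exponents $\alpha$ and $\beta$ if and only if

$$\beta\ge\tfrac13\qquad\text{or}\qquad\alpha\beta\ge(1-3\alpha)(1-3\beta).$$

The loss can be taken bounded and concave in $|x|$.

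| Exponent $\beta$ allowed at all sample sizes | Least exponent $\alpha$ at selected sample sizes |
|---|---|
| 1/4 | 1/4 |
| 2/7 | 1/5 |
| 3/10 | 1/6 |
| 7/22 | 1/10 |
| 1/3 | 0 |

**Table 1.** Points on the boundary of the region in Theorem 6.

## 5. Conclusions

For a fixed uniformly continuous loss, a linear family as in Section 1, and noise that is regular and centered, the limits of super robustness are as follows. (1) With scalar outputs, the series (23) decides which regularly varying numbers of perfect observations can suffice. (2) With scalar outputs, going below the exponent $1/4$ at some sample sizes has the exact price given in Theorem 6. (3) With outputs of dimension at least two, any number of perfect observations that tends to infinity can suffice.

The lower bounds apply to each individual member of a super robust estimator family in the sense of [1], provided that member is a loss as defined here. To reproduce the $L^0$ estimator with such members, the choice of member must therefore vary with the experiment. The bounds do not cover losses tuned to the data or to $M$, or noise densities with jumps, such as the uniform density. The examples concern the global minimizer, and we make no claim about the cost of computing it.
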